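\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RMSE}{\mathrm{RMSE}}

\title{Differentially Private Synthetic Control\\ at the Cost of Deleting $1/\eps^2$ Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control predicts the outcome of a target unit by a weighted combination of donors. We ask how much of its accuracy survives when each donor's entire time series must be differentially private. Let $R_j$ be the error of the best non-private weights after the $j$ most valuable donors are deleted. For every donor pool and every symmetric convex linear outcome model, we show that the optimal private error lies between $R_{1/\eps}/5$ and $(1+o(1))R_{\tilde O(1/\eps^2)}$, up to a negligible rounding term. The exponent $2$ cannot be lowered. No condition on dimension, rank, leverage or the size of the data is needed, and the same result holds for one coefficient of a linear regression with an arbitrary private design. We deduce minimax rates that are tight up to logarithmic factors. One of them shows that hiding the donors' pre-intervention histories can cost $(k\eps)^{-2/3}$ with $k$ effective donors, while hiding their outcomes costs only about $(k\eps)^{-1}$. The main tool is a dimension-free selection theorem: a convex feasibility problem in the Euclidean unit ball that survives any $r$ deletions has an exactly feasible solution with worst-case sensitivity $\tilde O(1/\sqrt r)$. Our algorithm does not run in polynomial time.
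\end{abstract}

\section{Introduction}

Synthetic control \cite{AG03,ADH10} finds weights under which a pool of donors reproduces the history of a target unit, and applies those weights to the donors' later outcomes. When the donors are patients or customers, the resulting prediction can leak their data. Rho, Cummings and Misra \cite{RCM23} began the study of this problem under differential privacy, and identified what makes it unusual. A donor is a \emph{feature} of the regression that produces the weights, so one donor can change the weights of all the others.

Their algorithms have an error bound of order $n/\eps$ with $n$ donors, which does not improve as donors are added. The basic question is therefore how the best private prediction compares with the best non-private one on the same pool. Some loss is unavoidable, since a private algorithm cannot rely on a few irreplaceable donors. We show that this is essentially the only loss, and we determine how many donors ``a few'' must be.

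\subsection{Our Contributions}

Let $H$ be the number of periods to be predicted. Let $R_j(X)$ be the bias plus standard deviation of the best non-private weights, after the worst $j$ donors are removed from the pool $X$. The removed donors are chosen from the histories alone, without seeing the outcome noise.

Our main result (Theorems \ref{thm.priv} and \ref{thm.acc}) is a single $(\eps,\delta)$-private algorithm whose error on every pool is at most
\[
\Bigl(1+\tilde O\Bigl(\frac{\sqrt H}{\eps\sqrt r}\Bigr)\Bigr)R_{3r}(X)
\]
plus a rounding term, for any chosen $r\ge\tilde O(\sqrt H/\eps)$. Thus privacy costs no more than losing $\tilde O(H/\eps^2)$ donors, with leading constant one. On every pool it costs at least as much as losing $1/\eps$ donors, up to a constant (Theorem \ref{thm.every}). On some pools the factor $\sqrt H/(\eps\sqrt r)$ is necessary (Theorem \ref{thm.span}).

For ordinary least squares, this says that any one bounded coefficient can be released with error $1+o(1)$ times its largest standard error over deletions of $\tilde O(1/\eps^2)$ rows. The design is private and arbitrary.

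We then obtain two minimax rates, up to logarithmic factors. In both, the noise level is $\sigma$ and the target is a mixture of donors with weights at most $1/k$.
\begin{itemize}
\item If the outcome model is an unrestricted linear one, and such a mixture exists after any $r$ deletions, the rate is $\sigma/\sqrt k+\sigma\sqrt H/(\eps\sqrt{kr})$ (Corollary \ref{cor.span}).
\item If histories and coefficients are bounded in dual norms and $H=1$, the rate for the worst norm is $\sigma/\sqrt k+1/(k\eps)+(\sigma/(k\eps))^{2/3}$ (Corollary \ref{cor.bounded}). The last term comes from hiding the histories, and it remains when all outcomes are public.
\end{itemize}
Corollary \ref{cor.latent} gives vanishing error in the latent variable model of \cite{RCM23}, under two added assumptions.

All upper bounds rest on Theorem \ref{thm.select}, which turns the mere existence of good weights after deletions into a rule for choosing good weights with small worst-case sensitivity.

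\subsection{Related Work}

\paragraph{Synthetic Control and Private Regression.}
The latent variable model is from \cite{ASS18}. Linear relations between post- and pre-intervention signals are a standard identifying assumption \cite{ASS20}, and our benchmark is the minimax linear risk studied by Donoho \cite{Don94}. Private weighting methods appear in \cite{RCM23,OA24}. For least squares, Brown et al.\ \cite{BHH24} need all leverages to be at most about $\eps^2$. Asi, Duchi and Talwar \cite{ADT25} and Brown, Linder, Majid and Singhal \cite{BLMS26} release a single coefficient, using respectively a stability certificate for the fitted model and distributional assumptions on the design. These regression algorithms are efficient, but they do not cover arbitrary designs.

\paragraph{Privacy through Deletions.}
The scale $1/\eps$ governs the private evaluation of a \emph{given} statistic \cite{AD20}. Building on \cite{FDY22}, Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} release a value within the range of any statistic over deletions of $\tilde O(1/\eps)$ records; see also \cite{SS25}. Our release step is their method, in hitting-set form. Afzali, Ashtiani and Smith \cite{AAS26} extend it to vectors, with a number of deletions polynomial in the dimension. These results leave open which statistic has a small range, and that is the problem we solve.

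\paragraph{Stable Selection.}
Soloff, Barber and Willett \cite{SBW24} show that bagging stabilizes any bounded Hilbert-valued rule, including synthetic control weights, against deletion of a \emph{random} record. Privacy requires control of the worst record. General Lipschitz selection theorems \cite{FS18} have constants that depend on the dimension. Our construction uses a penalized maximum in the spirit of smooth sensitivity \cite{NRS07}, the proximal point method \cite{Roc76}, and a Pythagorean argument familiar from chasing nested convex bodies \cite{BKLLS20}.

\section{Model and Preliminaries}

\subsection{Our Model}

There are $n$ donors, $T_0$ pre-intervention periods and $H$ post-intervention periods. Donor $i$ has a \emph{history} $x_i\in\R^{T_0}$, the $i$-th row of $X$. The target's history $y\in\R^{T_0}$ is public. In post-intervention period $t\in[H]$ the donors' \emph{outcomes} are
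\[
z_t=\mu_t+\sigma\xi_t\in\R^n .
\]
Here $\sigma>0$ is known. Given the histories, $\mu_t$ is fixed, and the $\xi_{t,i}$ are independent with $\E e^{u\xi_{t,i}}\le e^{u^2/2}$ for all $u$. Our lower bounds use standard Gaussian noise. The goal is to predict the target's signal $\theta\in[-1,1]^H$, with error
\[
\RMSE(\hat\theta)=\bigl(\E\|\hat\theta-\theta\|_2^2/H\bigr)^{1/2}.
\]

In a \emph{convex linear model}, $\mu_t=X\beta_t$ and $\theta_t=\ip{y}{\beta_t}$ for unknown $\beta_t\in\cB$. The set $\cB$ is public, convex and symmetric, and $|\ip y\beta|\le1$ on $\cB$. We use two examples. The \emph{span model} takes $\cB=\{\beta:|\ip y\beta|\le1\}$. A \emph{bounded model} has all histories in the unit ball of some norm, and $\cB$ is the unit ball of the dual norm.

Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log n$ and $\log(1/\delta)$.

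\subsection{Synthetic Control}

A synthetic control with weights $w\in\R^n$ predicts $\ip w{z_t}$. The analyst describes which weights are good through a risk function.

\begin{definition}
A \emph{risk function} is a public rule $\cL_X(w)\in[0,\infty]$ such that $\cL_X$ has closed convex sublevel sets, $\cL_X(w)\ge\sigma\|w\|_2$, and $\cL_X(w)$ depends only on the rows of $X$ in the support of $w$. It is \emph{valid} for an instance if
\[
\cL_X(w)\ge|\ip w{\mu_t}-\theta_t|+\sigma\|w\|_2\qquad\text{for all $w$ and $t$.}
\]
The \emph{risk after $j$ deletions} is
\[
R_j(X)=\max_{|A|\le j}\ \min\Bigl\{1,\ \min_{w:\,w_A=0}\cL_X(w)\Bigr\}.
\]
\end{definition}

Convex restrictions, such as the simplex constraint, are imposed by setting $\cL_X=\infty$ where they fail. We let $\rho\in(0,\infty]$ be a public number such that $\cL_X(w)=\infty$ whenever $\|w\|_2>\rho$. The choice $\rho=\infty$ is always allowed. Unless stated otherwise, in a convex linear model we use the valid risk function
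\begin{equation}\label{eq.risk}
\cL_X(w)=\sup_{\beta\in\cB}\ip{\beta}{y-X^\top w}+\sigma\|w\|_2 .
\end{equation}
In the span model with $y\ne0$, the supremum is $|1-\lambda|$ if $X^\top w=\lambda y$, and is infinite otherwise. So $R_j(X)$ is the largest least squares standard error for $\ip y\beta$ after $j$ deletions, capped at $1$.

\subsection{Differential Privacy}

Two databases are neighbors if they differ in the history and outcomes of one donor.

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-differentially private (DP) if $\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

We assume $0<\eps\le1$ and $0\le\delta\le\eps/100$, and use three standard facts. First, if $D$ and $D'$ differ in at most $1/\eps$ donors, then
\begin{equation}\label{eq.group}
\Pr[\mathcal M(D)\in E]\le e\,\bigl(\Pr[\mathcal M(D')\in E]+0.01\bigr).
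\end{equation}
Second, if a score $s(u)$ changes by at most $1$ between neighbors, then sampling $u$ with probability proportional to $e^{\eps_0s(u)/2}$ is $(\eps_0,0)$-DP \cite{MT07}. Third, an adaptive sequence of $H+1$ such samples is $(\eps,\delta)$-DP for
\begin{equation}\label{eq.eps0}
\eps_0=\max\Bigl\{\frac{\eps}{H+1},\ \frac{\eps}{\sqrt{8(H+1)\log(1/\delta)}}\Bigr\},
\end{equation}
by basic and advanced composition \cite{DRV10}. The second entry is read as $0$ when $\delta=0$.

\section{Private Synthetic Control via Stable Selection}

Our algorithm, $DPSC_{sel}$, chooses good weights in a stable way and then releases the prediction they make. The weights themselves are never released or perturbed.

\subsection{Selecting the Weights}

Let $\ball$ be the Euclidean unit ball, in any finite dimension. A \emph{monotone family} assigns to each $S\subseteq[n]$ a closed convex set $K(S)\subseteq\ball$, possibly empty, with $K(S')\subseteq K(S)$ whenever $S'\subseteq S$. Call $S$ \emph{$r$-robust} if $K(S\setminus A)\ne\emptyset$ for all $|A|\le r$.

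For $w\in\ball$, let $d_S(w)$ be the distance from $w$ to $K(S)$, with $d_S(w)=2$ if $K(S)=\emptyset$. For $\lambda>0$ define
\[
\Phi_S^\lambda(w)=\max_{A\subseteq S}\bigl\{d_{S\setminus A}(w)^2-\lambda|A|\bigr\}.
\]
This is a continuous, convex, nonnegative function on $\ball$. It vanishes when, after any $j$ deletions, $w$ is within squared distance $\lambda j$ of feasibility. Algorithm \ref{alg.select} drives it towards zero while slowly raising $\lambda$.

\begin{algorithm}[h]
\caption{$\textsc{Select}(K,S,r)$}\label{alg.select}
\begin{algorithmic}
\State Let $L=\lceil\log_2r\rceil$, $w_0=0$, and $\lambda_l=\frac8r(1+\frac lL)$ for $0\le l\le L$
\For{$l=1,\dots,L$}
\State $w_l=\argmin_{w\in\ball}\ \|w-w_{l-1}\|_2^2+4L\,\Phi_S^{\lambda_l}(w)$
\EndFor
\State Output $w(S)$, the projection of $w_L$ onto $K(S)$, or $0$ if $K(S)=\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stable selection]\label{thm.select}
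Let $K$ be a monotone family and let $r\ge2$ be an integer. The point $w(S)$ depends only on the sets $K(S')$ with $S'\subseteq S$, and it lies in $K(S)$ if that set is nonempty. If $S'\subseteq S$ and $S'$ is $r$-robust, then
\[
\|w(S)-w(S')\|_2\le8\lceil\log_2r\rceil^{3/2}\sqrt{\frac{|S\setminus S'|}{r}}.
\]
\end{theorem}

For a family in a ball of another radius we rescale, and the bound is multiplied by that radius.

\begin{remark}
The rate $1/\sqrt r$ is optimal. Take $n=2r+1$, and let $K(S)$ consist of the $w\in\ball\subset\R^n$ supported on $S$ with $\sum_iw_i\ge\sqrt r$. Every set of size $n-1$ is $r$-robust. Every point of $K([n])$ has a coordinate of size at least $1/(3\sqrt r)$, which must vanish when that index is deleted.
\end{remark}

\subsection{The Algorithm $DPSC_{sel}$}

Fix a resolution $\Delta$ with $1/\Delta$ a positive integer. With $\eps_0$ as in \eqref{eq.eps0}, put
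\[
q=\Bigl\lceil\frac4{\eps_0}\log\frac3{\Delta^3}\Bigr\rceil .
\]
For $\Delta=n^{-3}$ and $\delta>0$ we have $q=\tilde O(\sqrt H/\eps)$. For $H=1$ we have $q=O(\log n/\eps)$, even when $\delta=0$.

Given a function $\ell$ with values in $\{0,\dots,q+1\}$, the routine $\textsc{Search}(\ell)$ samples $u\in\{-1,-1+\Delta,\dots,1\}$ with probability proportional to
\[
\exp\Bigl(\frac{\eps_0}2\min\{\ell(u-\Delta),\ q+1-\ell(u)\}\Bigr).
\]
For each level $\tau$, define
\[
K_\tau(S)=\{w:\operatorname{supp}(w)\subseteq S,\ \cL_X(w)\le\tau\},\qquad
b(\tau)=\min\{|A|:K_\tau([n]\setminus A)=\emptyset\},
\]
with $\min\emptyset=\infty$. For $\tau>0$, $K_\tau$ is a monotone family in the ball of radius $\rho_\tau=\min\{\tau/\sigma,\rho\}$.

\begin{algorithm}[h]
\caption{$DPSC_{sel}$, with an integer parameter $r$ such that $q\le r<n$}\label{alg.main}
\begin{algorithmic}
\State \textbf{Step 1: Choose a risk level}
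\State Let $\ell_0(1)=0$, and for $u<1$ let $\ell_0(u)$ be $3r+1-b(u)$ clipped to $[0,q+1]$
\State Let $\tau=\textsc{Search}(\ell_0)$. If $\tau\le0$ or $\tau=1$, output $\hat\theta=0$ and stop
\State \textbf{Step 2: Select weights}
\State For each $S$ with $|S|=n-q$, let $w(S)=\textsc{Select}(K_\tau,S,r)$, using radius $\rho_\tau$
\State \textbf{Step 3: Predict each period $t\in[H]$}
\State For these $S$, let $g_t(S)$ be $\ip{w(S)}{z_t}$ clipped to $[-1,1]$
\State Let $\ell_t(u)$ be the least size of a set of donors that meets every $S$ with $g_t(S)>u$
\State Output $\hat\theta_t=\textsc{Search}(\ell_t)$
\end{algorithmic}
\end{algorithm}

The two guarantees below are proved in Sections \ref{s.priv} and \ref{s.acc}.

\begin{theorem}\label{thm.priv}
For every risk function, $DPSC_{sel}$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}\label{thm.acc}
On every instance for which the risk function is valid,
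\[
\RMSE(\hat\theta)\le R_{3r}(X)+5\Delta+\frac{Cq\log^2n}{\sqrt r}\,\min\{R_{3r}(X)+\Delta,\ \sigma\rho\}.
\]
In particular, if $r\ge(Cq\log^2n/\eta)^2$ with $0<\eta\le1$, then $\RMSE(\hat\theta)\le(1+\eta)R_{3r}(X)+6\Delta$.
\end{theorem}

\begin{remark}
The maximum defining $\Phi_S^{\lambda_l}$ is attained with $|A|\le r/2$, so the algorithm involves $n^{O(r)}$ convex sets. We treat its convex programs as solved exactly. The results concern statistical accuracy, and we make no claim of practical running time.
\end{remark}

\subsection{Comparison with Risk-Minimizing Weights}

Step 2 cannot simply minimize the risk. In the span model, take $y=e_0$ and a pool with $G$ histories $e_0+e_1/G$, one history $e_0-e_1$, and $G+1$ histories $e_0$. The least squares weights are uniform. Deleting the one exceptional donor moves them by their entire norm, although good weights exist after any $G/2$ deletions. With no control on such moves, the analysis of Step 3 loses a factor $\sqrt{q\log n}$.

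Ridge regularization, as in \cite{RCM23}, gains stability by giving up exact balance. In the span model, any imbalance in a direction other than $y$ has unbounded bias. This is why Theorem \ref{thm.select} insists on exact feasibility.

\section{Privacy Guarantees of $DPSC_{sel}$}\label{s.priv}

\begin{proof}[Proof of Theorem \ref{thm.priv}]
Let two databases differ in donor $i$. It suffices to show that each value $\ell_t(u)$, $0\le t\le H$, changes by at most $1$, where $\tau$ is held fixed for $t\ge1$. The scores in \textsc{Search} then change by at most $1$, and \eqref{eq.eps0} applies.

If $i\notin S$, then $K_\tau(S)$ is the same in both databases. So if deleting $A$ empties $K_\tau$ in one database, deleting $A\cup\{i\}$ empties it in the other. This proves the claim for $\ell_0$.

If $i\notin S$, then $w(S)$ is also the same in both databases. It is supported on $S$, so $g_t(S)$ is the same too. Hence if $A$ meets every $S$ with $g_t(S)>u$ in one database, then $A\cup\{i\}$ does so in the other. This proves the claim for $\ell_t$.
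\end{proof}

\section{Accuracy Guarantees of $DPSC_{sel}$}\label{s.acc}

\subsection{Stability of the Selected Weights}

We prove Theorem \ref{thm.select} from three lemmas. The first two show that a deletion has little effect on one step of \textsc{Select}. The third shows that each step makes progress.

\begin{lemma}\label{lem.sandwich}
If $S'\subseteq S$ and $j=|S\setminus S'|$, then $\Phi_S^\lambda\le\Phi_{S'}^\lambda\le\Phi_S^\lambda+\lambda j$ on $\ball$.
\end{lemma}
\begin{proof}
For $A\subseteq S$ we have $d_{S\setminus A}\le d_{S'\setminus A}$ and $|A\cap S'|\le|A|$, which gives the first inequality. For $A\subseteq S'$, the set $A\cup(S\setminus S')$ has size $|A|+j$, and removing it from $S$ leaves $S'\setminus A$. This gives the second.
\end{proof}

\begin{lemma}\label{lem.prox}
Let $f,f'$ be continuous convex functions on $\ball$ with $f\le f'\le f+\gamma$. Let $u$ minimize $\|w-a\|_2^2+f(w)$ and let $u'$ minimize $\|w-a'\|_2^2+f'(w)$ over $\ball$. Then $\|u-u'\|_2\le\|a-a'\|_2+\sqrt{\gamma/2}$.
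\end{lemma}
\begin{proof}
For a fixed convex function, the minimizer is a $1$-Lipschitz function of the center \cite{Roc76}. So we may assume $a=a'$. Call the two objectives $F$ and $F'$. Strong convexity gives $F(u')\ge F(u)+\|u-u'\|_2^2$ and $F'(u)\ge F'(u')+\|u-u'\|_2^2$. Adding these,
\[
2\|u-u'\|_2^2\le(f'-f)(u)-(f'-f)(u')\le\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.progress}
Let $S$ be $r$-robust and $\lambda'>\lambda\ge8/r$. For every $w\in\ball$ there is $w'\in\ball$ with
\[
\Phi_S^{\lambda'}(w')=0\qquad\text{and}\qquad\|w-w'\|_2^2\le\frac{\lambda'}{\lambda'-\lambda}\,\Phi_S^\lambda(w).
\]
\end{lemma}
\begin{proof}
Let $A^*$ attain the maximum in $\Phi_S^{\lambda'}(w)$. That maximum is nonnegative, so
\[
\lambda'|A^*|\le d_{S\setminus A^*}(w)^2\le4 .
\]
Thus $|A^*|\le r/2$, and $K(S\setminus A^*)$ is nonempty. Let $w'$ be the projection of $w$ onto it. The distance bound follows from
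\[
\Phi_S^\lambda(w)\ge\|w-w'\|_2^2-\lambda|A^*|\ge(1-\lambda/\lambda')\|w-w'\|_2^2 .
\]

It remains to show that $d_{S\setminus A}(w')^2\le\lambda'|A|$ for every $A\subseteq S$. If $|A|>r/2$, this holds because $\lambda'|A|>4$. Otherwise $|A\cup A^*|\le r$, so $w$ has a projection $u$ onto $K(S\setminus(A\cup A^*))$. By monotonicity, $u$ lies in both $K(S\setminus A)$ and $K(S\setminus A^*)$. The Pythagorean inequality for the projection $w'$, followed by the maximality of $A^*$, gives
\[
d_{S\setminus A}(w')^2\le\|u-w'\|_2^2\le\|u-w\|_2^2-\|w'-w\|_2^2\le\lambda'\bigl(|A\cup A^*|-|A^*|\bigr)\le\lambda'|A|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.select}]
The first two claims hold by construction. Let $j=|S\setminus S'|\ge1$. Since $S'$ is $r$-robust, so is $S$.

We first show that the last iterate is nearly feasible. We have $\Phi_S^{\lambda_0}(0)\le1$, because $d_{S\setminus A}(0)\le1$ for $|A|\le r$ and larger sets $A$ give negative terms. Apply Lemma \ref{lem.progress} to $w_{l-1}$ with $\lambda=\lambda_{l-1}$ and $\lambda'=\lambda_l$, noting that $\lambda_l/(\lambda_l-\lambda_{l-1})=L+l\le2L$. Comparing $w_l$ with the resulting point $w'$ gives
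\[
4L\,\Phi_S^{\lambda_l}(w_l)\le\|w'-w_{l-1}\|_2^2\le2L\,\Phi_S^{\lambda_{l-1}}(w_{l-1}).
\]
The potential therefore halves at each step, and $d_S(w_L)^2\le\Phi_S^{\lambda_L}(w_L)\le2^{-L}\le1/r$. The same holds for the run on $S'$.

Next we compare the two runs. Since $\lambda_l\le16/r$, Lemma \ref{lem.sandwich} lets us apply Lemma \ref{lem.prox} at each step with $\gamma=64Lj/r$. Both runs start at $0$, so their last iterates are within $L\sqrt{32Lj/r}$ of each other. Each final projection moves its iterate by at most $1/\sqrt r$. Hence
\[
\|w(S)-w(S')\|_2\le L\sqrt{32Lj/r}+2/\sqrt r\le8L^{3/2}\sqrt{j/r}.\qedhere
\]
\end{proof}

\subsection{Accuracy of the Post-Intervention Prediction}

Say that $\textsc{Search}(\ell)$ \emph{succeeds} if its output $u$ satisfies $\ell(u)\le q$ and $\ell(u-\Delta)\ge1$.

\begin{lemma}\label{lem.search}
If $\ell(-1-\Delta)=q+1$ and $\ell(1)=0$, then $\textsc{Search}(\ell)$ fails with probability at most $\Delta^2$.
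\end{lemma}
\begin{proof}
The first grid point with $\ell(u)\le(q+1)/2$ has score at least $(q+1)/2$. Each failing point has score $0$, and there are at most $3/\Delta$ points. The failure probability is at most $(3/\Delta)e^{-\eps_0(q+1)/4}\le\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
\emph{Step 1.} Lemma \ref{lem.search} applies to $\ell_0$, because $b(u)=0$ for $u<0$. Suppose the search succeeds. Then $b(\tau-\Delta)\le3r$, so
\begin{equation}\label{eq.tau}
\tau\le R_{3r}(X)+\Delta .
\end{equation}
If $\tau=1$, the output $0$ has error at most $\tau$. Otherwise $b(\tau)\ge3r+1-q>2r$, which forces $\tau\ge0$. If $\tau=0$, then $\cL_X(0)=0$, so $\theta=0$ and the output is exact. We may now assume $0<\tau<1$. Since $\tau$ was computed from the histories alone, conditioning on it leaves the noise unchanged.

\emph{Step 2.} Every set of size $n-q$ is $r$-robust for $K_\tau$, since $q+r<b(\tau)$. Let $w^*=\textsc{Select}(K_\tau,[n],r)$. By Theorem \ref{thm.select}, all such sets satisfy
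\[
\|w(S)-w^*\|_2\le\kappa:=8\rho_\tau L^{3/2}\sqrt{q/r}.
\]
Put $W_t=\max_{|S|=n-q}|\ip{w(S)-w^*}{\xi_t}|$. This is a maximum of at most $n^q$ absolute values of $\kappa$-subgaussian variables, so $\E W_t^2\le C\kappa^2q\log n$.

By validity, the bias of $w(S)\in K_\tau(S)$ is at most $\tau-\sigma\|w(S)\|_2$. Hence, for all $S$ at once,
\[
|g_t(S)-\theta_t|\le\bigl(\tau-\sigma\|w^*\|_2\bigr)+\sigma\kappa+\sigma|\ip{w^*}{\xi_t}|+\sigma W_t .
\]
The first term is nonnegative, and $\E\ip{w^*}{\xi_t}^2\le\|w^*\|_2^2$. Minkowski's inequality gives
\begin{equation}\label{eq.range}
\Bigl(\E\max_S|g_t(S)-\theta_t|^2\Bigr)^{1/2}\le\tau+\frac{C\sigma\rho_\tau\,q\log^2n}{\sqrt r}.
\end{equation}

\emph{Step 3.} Any $q+1$ donors meet every set of size $n-q$, and no $q$ donors do. So $\ell_t(u)\le q+1$, with equality if all $g_t(S)>u$. Also $\ell_t(u)=0$ if all $g_t(S)\le u$. Lemma \ref{lem.search} therefore applies, and success implies
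\[
\min_Sg_t(S)\le\hat\theta_t\le\max_Sg_t(S)+\Delta .
\]
For each $t$, one of the two relevant searches fails with probability at most $2\Delta^2$, and the error is always at most $2$. Failures thus add at most $3\Delta$ to the root mean squared error of that period. Combining this with \eqref{eq.tau} and \eqref{eq.range} proves the theorem.
\end{proof}

\section{Cost of Privacy in Synthetic Control}

We give three lower bounds. The first two hold even if the histories are public, and the third holds even if the outcomes are public.

\subsection{Every Pool Loses $1/\eps$ Donors}

This bound combines Donoho's two-point argument \cite{Don94} with group privacy.

\begin{theorem}\label{thm.every}
In every convex linear model and for every $X$, every $(\eps,\delta)$-DP algorithm has $\sup_{\beta_1,\dots,\beta_H\in\cB}\RMSE\ge R_{\lfloor1/\eps\rfloor}(X)/5$.
\end{theorem}
\begin{proof}
Let $A$ attain $R=R_{\lfloor1/\eps\rfloor}(X)$, assume $R>0$, and let $S=[n]\setminus A$. The function
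\[
V(u)=\sup\{\ip y\beta:\beta\in\cB,\ \|X_S\beta-u\|_2\le\sigma\}
\]
is concave, at most $1$, and nonnegative near $0$. So it has a supergradient $w\in\R^S$ at $0$. For $\beta\in\cB$ and $\|v\|_2\le\sigma$,
\[
\ip y\beta\le V(X_S\beta-v)\le V(0)+\ip w{X_S\beta-v}.
\]
Optimizing over $\beta$ and $v$ gives $V(0)\ge\cL_X(w)\ge R$.

Choose $\beta\in\cB$ with $\|X_S\beta\|_2\le\sigma$ and $\ip y\beta\ge0.99R$, and let $\beta_t=\pm\beta$ with independent uniform signs. A test based on the outcomes in $S$ gets the $t$-th sign wrong with probability at least $\Pr[N(0,1)>1]>0.158$. So if the outcomes in $A$ are replaced by zeros, the algorithm errs by at least $0.99R$ in period $t$ with that probability. By \eqref{eq.group}, it does so on the true data with probability at least $0.158/e-0.01>0.048$. Finally, $0.99\sqrt{0.048}>1/5$.
\end{proof}

\subsection{Some Pools Lose $H/\eps^2$ Donors}

Say that $(X,y)$ has \emph{$(k,r)$-overlap} if, after deleting any $r$ donors, $y$ is a convex combination of the remaining histories with all weights at most $1/k$. Such weights have $\|w\|_2^2\le1/k$, so $R_r(X)\le\sigma/\sqrt k$.

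\begin{theorem}\label{thm.span}
Let $1\le r\le k$ be integers, $n\ge6k$, $T_0>2r$ and $\delta\le\eps^2/(144H)$. There is a pool with $(k,r)$-overlap on which, in the span model, every $(\eps,\delta)$-DP algorithm has
\[
\sup_{\beta_1,\dots,\beta_H}\RMSE\ge c\min\Bigl\{1,\ \frac\sigma{\sqrt k}\Bigl(1+\frac{\sqrt H}{\eps\sqrt r}\Bigr)\Bigr\}.
\]
\end{theorem}

In particular, no guarantee of the form $O(R_r(X))$ holds on all pools when $r=o(H/\eps^2)$. The proof reduces to the following known type of fingerprinting bound \cite{BUV14,CWZ21}. Appendix \ref{app.mean} proves the version we need.

\begin{lemma}\label{lem.mean}
Let $\delta\le\eps^2/(144H)$. Every $(\eps,\delta)$-DP estimator of $\theta\in[-1,1]^H$ from $J$ independent samples of $N(\theta,v^2I)$ has worst-case RMSE at least $c\min\{1,\ v/\sqrt J+v\sqrt H/(J\eps)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.span}]
Let $J=2r$, $G=\lceil k/r\rceil$ and $y=e_0$. Group $j\in[J]$ has $G$ \emph{ordinary} donors with history $e_0+e_j/G$ and one \emph{key} donor with history $e_0-e_j$. This uses at most $6k$ donors, and the rest have history $0$. Each group averages to $y$. Any $r$ deletions leave $r$ groups intact, which gives $(k,r)$-overlap.

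Given $\theta$, draw independent $\nu_j\sim N(0,\frac{\sigma^2}GI_H)$. Set $\beta_{t,0}=\theta_t$ and $\beta_{t,j}=G(\nu_{j,t}-\theta_t)$. In group $j$, the ordinary donors have mean outcome vector $\nu_j$, and the key has mean $(G+1)\theta-G\nu_j$.

The law of the ordinary outcomes does not involve $\theta$. Given those outcomes, with group average $\bar z_j$, we have $\nu_j\sim N(\bar z_j/2,\frac{\sigma^2}{2G}I)$. Therefore the vectors
\[
Y_j=\frac{z_j^{\rm key}+G\bar z_j/2}{G+1}
\]
are independent $N(\theta,v^2I)$ samples, independent of all non-key outcomes, where
\[
v^2=\frac{\sigma^2(G/2+1)}{(G+1)^2}\ge\frac{\sigma^2}{2(G+1)}\ge\frac{\sigma^2r}{6k}.
\]
Given such samples, we can simulate the database by drawing the non-key outcomes and solving for each $z_j^{\rm key}$. Each sample affects one donor. A private synthetic control algorithm thus yields a private estimator of $\theta$, and Lemma \ref{lem.mean} gives the bound.
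\end{proof}

\subsection{The Cost of Hiding the Histories}

The last construction used unrestricted coefficients. In bounded models a different obstruction appears, because one donor's history can decide which other donors are usable. We use the coupling method of \cite{ASZ18}.

\begin{theorem}\label{thm.hist}
Let $H=1$, $n\ge5k$ and $T_0>2k$. Consider the bounded model with $\|x_i\|_1\le1$ and $\|\beta\|_\infty\le1$. Over instances with $(k,0)$-overlap, every algorithm that is $(\eps,\delta)$-DP with respect to the histories alone has worst-case
\[
\RMSE\ge c\min\Bigl\{1,\ \frac\sigma{\sqrt k}+\frac1{k\eps}+\Bigl(\frac\sigma{k\eps}\Bigr)^{2/3}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Taking $k$ donors with history $y=e_0$, and the rest with history $0$, gives Gaussian mean estimation and the bound $c\min\{1,\sigma/\sqrt k\}$.

For the other terms, fix an integer $1\le J\le k$. Let $G=\lceil k/J\rceil\le2k/J$ and $0<\alpha\le1/(4G)$. For each $j\in[J]$ and $a\in\{\pm1\}$, group $(j,a)$ has $G$ donors with history $(e_0+e_{j,a}/G)/2$. Key $j$ has history $-e_{j,a_j}/2$, where $a_1,\dots,a_J$ are independent uniform signs. This uses at most $5k$ donors, and the rest have history $0$. Uniform weights on the keys and the groups $(j,a_j)$ reproduce $y=\frac{G}{2(G+1)}e_0$, so $(k,0)$-overlap holds.

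For a sign $s$, set
\[
\beta_0=2s\alpha,\qquad\beta_{j,a_j}=0,\qquad\beta_{j,-a_j}=-4s\alpha G .
\]
Then $\|\beta\|_\infty\le1$ and $s\theta\ge\alpha/2$. The keys have mean outcome $0$. Group $(j,a)$ has mean outcome $\alpha ah_j$, where $h_j=sa_j$. Since the $h_j$ are uniform, the law of the outcomes does not depend on $s$.

Couple the databases for $s=1$ and $s=-1$ by giving them the same outcomes. Let $\pi_j$ be the posterior probability that $h_j=1$. Given the outcomes, the $a_j$ are independent, and $a_j=1$ with probability $\pi_j$ in one database and $1-\pi_j$ in the other. So we can make key $j$ differ with probability $|2\pi_j-1|$. The expectation of this quantity is the total variation distance between the two outcome laws for $h_j=\pm1$, which is at most $\alpha\sqrt{2G}/\sigma$.

Suppose that
\begin{equation}\label{eq.close}
J\le1/\eps\qquad\text{or}\qquad J\alpha\sqrt{2G}/\sigma\le1/(10\eps).
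\end{equation}
Then with probability at least $0.9$ the databases differ in at most $1/\eps$ histories. Let $p$ be the larger of the two error probabilities of the test $\hat\theta>0$. By \eqref{eq.group}, $1-p\le e(p+0.01)+0.1$. Hence $p>0.2$, and the worst-case RMSE is at least $\alpha/5$.

Taking $J=\lfloor\min\{k,1/\eps\}\rfloor$ and $\alpha=J/(8k)$ gives the bound $c\min\{1,1/(k\eps)\}$. Now let $J_0=(\sigma\sqrt k/\eps)^{2/3}$, so that $J_0/k=(\sigma/(k\eps))^{2/3}$. If $J_0<1$, this term is below $1/(k\eps)$. Otherwise take $J=\lfloor\min\{k,J_0\}\rfloor$ and $\alpha=J/(20k)$. Then
\[
J\alpha\sqrt{2G}/\sigma\le J^{3/2}/(10\sigma\sqrt k)\le1/(10\eps),
\]
so \eqref{eq.close} holds and we obtain $c\min\{1,J_0/k\}$.
\end{proof}

\section{Closed-Form Bounds on RMSE}

In this section $\Delta=n^{-3}$.

\subsection{The Span Model}

\begin{corollary}\label{cor.span}
Let $3q\le r\le k$, $n\ge6k$, $T_0>2r$, $\sigma\ge1/n$ and $0<\delta\le\eps^2/(144H)$. In the span model, the minimax private RMSE over pools with $(k,r)$-overlap is
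\[
\tilde\Theta\Bigl(\min\Bigl\{1,\ \frac\sigma{\sqrt k}+\frac{\sigma\sqrt H}{\eps\sqrt{kr}}\Bigr\}\Bigr).
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem \ref{thm.acc} with parameter $\lfloor r/3\rfloor$. Both $R_r(X)$ and $\Delta$ are at most $\sigma/\sqrt k$. The lower bound is Theorem \ref{thm.span}.
\end{proof}

The sample size in the privacy term is thus $\sqrt{kr}$, the geometric mean of the number of donors that share the weight and the number that the pool can afford to lose.

\subsection{Bounded Models}

\begin{corollary}\label{cor.bounded}
Let $H=1$. In every bounded model there is an $(\eps,0)$-DP algorithm such that, on every pool with $(k,0)$-overlap,
\[
\RMSE\le\frac\sigma{\sqrt k}+\frac{C\log n}{k\eps}+C\Bigl(\frac\sigma{k\eps}\Bigr)^{2/3}\log^2n .
\]
For the $\ell_1$ norm with $n\ge5k$ and $T_0>2k$, this bound, capped at $1$, is optimal up to the logarithmic factors.
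\end{corollary}
\begin{proof}
Restrict the risk function \eqref{eq.risk} to the ball of radius $\rho=1/\sqrt k$. Zeroing $3r$ coordinates of the overlap weights creates bias at most $3r/k$, so $R_{3r}(X)\le3r/k+\sigma/\sqrt k$. Theorem \ref{thm.acc} gives
\[
\RMSE\le\frac\sigma{\sqrt k}+\frac{3r}k+5\Delta+\frac{C\sigma q\log^2n}{\sqrt{kr}}.
\]
Take $r=q+\lceil(\sigma q\sqrt k\log^2n)^{2/3}\rceil$, and recall that $q=O(\log n/\eps)$. If $r\ge n$, then $r/k\ge1$ and it suffices to output $0$. Optimality is Theorem \ref{thm.hist}.
\end{proof}

With public histories, one can instead fix the overlap weights, clip the outcomes at $\pm(1+2\sigma\sqrt{\log n})$, and add Laplace noise. The error is then $O(\sigma/\sqrt k)+\tilde O((1+\sigma)/(k\eps))$. At $\sigma=1$ and $\eps=k^{-1/2}$, hiding the histories therefore changes the optimal rate from $k^{-1/2}$ to $k^{-1/3}$, up to logarithms.

\subsection{The Latent Variable Model}

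Theorem \ref{thm.acc} also allows noisy histories. In the model of \cite{RCM23}, $X=M+Z$ and $y=m+z_0$. All noise entries, before and after the intervention, are i.i.d.\ and centered, and all signals and observations lie in $[-1,1]$. We take the noise variance $\sigma_0^2$ to be known and add two assumptions.
\begin{enumerate}
\item[(a)] $m=M^\top f$ for a probability vector $f$ with entries at most $1/k$.
\item[(b)] $\mu_t=M\beta_t$ and $\theta_t=\ip m{\beta_t}$, where $\|\beta_t\|_2\le B/\sqrt{T_0}$ for a known $B\ge1$.
\end{enumerate}

\begin{corollary}\label{cor.latent}
Under these assumptions, for $\delta>0$ there is an $(\eps,\delta)$-DP algorithm with
\[
\RMSE\le CB\Bigl[\Bigl(\frac{\log(nT_0)}{T_0}\Bigr)^{1/4}+\frac1{\sqrt k}\Bigr]+\tilde O\Bigl(\frac{BH}{k\eps^2}\Bigr).
\]
\end{corollary}

The proof is in Appendix \ref{app.latent}. The bound needs no rank condition and depends on $n$ only through logarithms. We do not claim that it is optimal.

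\section{Conclusion}

On any donor pool, the cost of differential privacy lies between the cost of losing $1/\eps$ donors and that of losing $\tilde O(H/\eps^2)$ donors, and the second number cannot be reduced in general. The instability of the weights, which is the central difficulty of private synthetic control, can be removed whenever good weights continue to exist after enough deletions.

The main remaining question is computational. We do not know whether the rates of Corollaries \ref{cor.span} and \ref{cor.bounded} can be reached in polynomial time. We also do not know whether the logarithmic factor in Theorem \ref{thm.select} is necessary.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem.mean}}\label{app.mean}

We may assume $\delta=\eps^2/(144H)$. Fix $0<a\le1$, and draw the coordinates of $\theta$ independently with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Call the joint prior density $p$. It vanishes on the boundary and has Fisher information $\pi^2/a^2$ per coordinate. Clip $\hat\theta$ to $[-a,a]^H$, which cannot increase its error, and let $\alpha^2=\E\|\hat\theta-\theta\|_2^2/H$.

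Write the samples as $Y_j=\theta+v\zeta_j$, and let $U_j=\ip{\hat\theta-\theta}{\zeta_j}$. Integration by parts in each coordinate of $\theta$, followed by Cauchy--Schwarz, gives
\begin{equation}\label{eq.parts}
H=\E\ip{\hat\theta-\theta}{\nabla\log p(\theta)}+\frac1v\sum_j\E U_j\le\frac{\pi\alpha H}a+\frac1v\sum_j\E U_j .
\end{equation}
Cauchy--Schwarz also gives $\sum_j\E U_j\le\alpha H\sqrt J$. Taking $a=1$ yields $\alpha\ge(\pi+\sqrt J/v)^{-1}$.

For the privacy term, let $\hat\theta'$ be the estimate computed with $Y_j$ replaced by a fresh sample, and let $U_j'=\ip{\hat\theta'-\theta}{\zeta_j}$. Then $U_j'$ is symmetric and $\E|U_j'|\le\alpha\sqrt H$. By privacy, for $u>0$,
\[
\Pr[U_j>u]-\Pr[U_j<-u]\le(e^\eps-e^{-\eps})\Pr[U_j'>u]+2\delta .
\]
Integrate this over $0<u<u_0=aH/\sqrt\delta$. The remaining tail contributes at most $\E U_j^2/u_0\le4a^2H^2/u_0$. Therefore
\[
\E U_j\le2\eps\alpha\sqrt H+6aH\sqrt\delta=\eps\sqrt H\,(2\alpha+a/2).
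\]
Take $a=\min\{1,v\sqrt H/(J\eps)\}$. Then \eqref{eq.parts} gives $H\le(\pi+2)\alpha H/a+H/2$, so $\alpha\ge a/11$. The worst-case RMSE is at least the larger of the two bounds. \qed

\subsection{Proof of Corollary \ref{cor.latent}}\label{app.latent}

Each noise entry lies in an interval of length $2$, so we may take $\sigma=1$ by Hoeffding's lemma. For $u,u'\in\R^{T_0}$, write $(u,u')=\ip u{u'}/T_0$ and $|u|^2=(u,u)$. Let $\gamma=C\sqrt{\log(nT_0)/T_0}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(nT_0)$, for all $i,j$,
\[
|(M_i-m,Z_j)|\le\gamma,\qquad|(x_i-m,z_0)|\le\gamma,\qquad\bigl||z_0|^2-\sigma_0^2\bigr|\le\gamma,\qquad|Z^\top f|^2\le1/k+\gamma .
\]
The complementary event adds at most $2/\sqrt{nT_0}\le2/\sqrt k$ to the RMSE. Condition on histories that satisfy these inequalities.

Let $Q(w)=|X^\top w-y|^2-\sigma_0^2$. For a probability vector $w$, expanding the squares gives
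\[
\bigl|Q(w)-|X^\top w-m|^2\bigr|\le3\gamma,\qquad|M^\top w-m|^2\le|X^\top w-m|^2+2\gamma .
\]
By (b), the bias of $w$ is at most $B|M^\top w-m|\le B\sqrt{Q(w)+5\gamma}$. Hence
\[
\cL_X(w)=2\max\Bigl\{B\sqrt{(Q(w)+5\gamma)_+},\ \|w\|_2\Bigr\},
\]
with $\cL_X=\infty$ off the simplex, is a valid risk function. Its sublevel sets are convex because $Q$ is convex.

Take $r=\lceil q^2\log^4n\rceil=\tilde O(H/\eps^2)$. If $6r>k$, output $0$. Otherwise, for $|A|\le3r$, zero the coordinates of $f$ in $A$ and renormalize to get $f'$. Then $\|f'-f\|_1\le6r/k$ and $\|f'\|_2\le2/\sqrt k$, and so $|X^\top f'-m|\le|Z^\top f|+6r/k$. It follows that
\[
R_{3r}(X)\le CB\bigl(\sqrt\gamma+k^{-1/2}+r/k\bigr).
\]
Theorems \ref{thm.priv} and \ref{thm.acc} complete the proof. \qed

\end{document}
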